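# MARGINALIZATION IN COMPOSITIONAL MODELS: BINARY VARIABLES CAN ESCAPE TREEWIDTH

Claude

*Autonomous unpublished manuscript*

We study how the cost of computing a one-dimensional marginal exactly depends on the structure of a compositional model when the number of values is fixed. For binary variables we give a procedure that is polynomial whenever a new parameter, the chain width, is bounded. This can happen even when the treewidth is linear in the number $n$ of relevant variables. Assuming a non-uniform exponential time hypothesis, we then classify classes of structures of bounded dimension, with arbitrary (not necessarily perfect) generating sequences. For binary variables, time $2^{n^{1-\Omega(1)}}$ is attainable if and only if the chain width is $n^{1-\Omega(1)}$. For three or more values the same holds with treewidth, which then also characterizes quasi-polynomial time.

*Keywords:* compositional models, marginalization, Bayesian network, treewidth, dominator tree

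*AMS Subject Classification:* 68T37, 68Q17, 05C83

## 1. INTRODUCTION

A compositional model assembles a multidimensional distribution from low-dimensional ones, and it is useful only as far as its marginals can be computed. Bína and Jiroušek [2] gave a marginalization procedure that removes irrelevant distributions, looks for reductions, and deletes the remaining variables one at a time in the manner of Shachter [16]. Related procedures appear in [9, 13]. The analysis of complexity was left open in [2]. Behind it lies a question that does not depend on any procedure: for which structures can a marginal be computed quickly, whatever the numbers in the tables are?

The usual answer is that the treewidth must be small. Two results support it. Chandrasekaran, Srebro and Harsha [4] proved a conditional lower bound for undirected models with binary variables, whose factors are not normalized. Kwisthout, Bodlaender and van der Gaag [12] proved one for Bayesian networks, but let the number of values grow. Neither covers a marginal of a prescribed directed structure with a fixed number of values.

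We show that the usual answer is right for three or more values (Theorems 3 and 4) and wrong for two. With binary variables, a marginal can be computed in polynomial time whenever the *chain width* $w$ is bounded (Theorem 1). No special form of the tables is needed, and there are structures with $w\le3$ and linear treewidth.

Conversely, every structure of bounded dimension with $n$ binary variables can simulate satisfiability instances with about $w^2/n$ clauses, up to logarithmic factors (Theorem 2). Under a non-uniform exponential time hypothesis, chain width therefore decides exactly which classes of such structures admit time $2^{n^{1-\Omega(1)}}$ (Theorem 4). The simulation becomes effective just above $w=\sqrt n$, and Example 2 gives a polynomial class with $w\ge\sqrt{n/2}$.

Several ingredients are known. Signed factorizations of conditional tables have been used for special tables such as the noisy maximum [7, 15]. Tree decompositions with large bags but few admissible states appear in [8, 19]. The recursion in Example 1 is related to the normal form of width-two branching programs [3]. The lower bound uses a separator theorem of Korhonen and Lokshtanov [11], and it emulates edges by weighted paths as Amarilli and Monet do [1]. The new point is that cancellation confines the signed expansion to the dominator tree, and that on the exponential scale this accounts for all the savings.

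Two limits should be stated at once. The lower bounds concern exact computation for arbitrary generating sequences, and are not claimed for perfect sequences. For binary variables we do not determine the exact boundary of polynomial time.

## 2. STRUCTURES AND CHAIN WIDTH

All variables have $q$ values, where $q\ge2$ is fixed. Input distributions are positive and rational. The composition of $\kappa(x_K)$ and $\lambda(x_J)$ is $\kappa\triangleright\lambda=\kappa\lambda/\lambda^{\downarrow K\cap J}$. A generating sequence $\kappa_1(x_{K_1}),\dots,\kappa_k(x_{K_k})$ represents $\pi=\kappa_1\triangleright\dots\triangleright\kappa_k$, composed from left to right.

Number the variables in the order of their first appearance. If $v$ first appears in $K_i$, put $\mathrm{pa}(v)=\{u\in K_i:u<v\}$. Then $\pi$ is the product of the conditional tables $\kappa_i(x_v\mid x_{\mathrm{pa}(v)})$. Every system of positive conditional tables on this directed graph arises in this way: take $\kappa_i$ uniform on the variables that appeared earlier. When we compute $\pi^{\downarrow\{y\}}$, the tables of variables with no directed path to $y$ sum to one and can be removed.

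**Definition 1.** A *structure* is an acyclic directed graph $G$ on a set $V$ of $n\ge2$ vertices with a unique sink $y$. Its *dimension* is $r=1+\max_v|\mathrm{pa}(v)|$. Its *treewidth* $t$ is that of its moral graph, in which each set $\{v\}\cup\mathrm{pa}(v)$ is made complete. The problem $\mathrm{MARG}_q(G)$ is to compute $\pi^{\downarrow\{y\}}$ exactly from the conditional tables.

**Remark.** A marginal on a set $M$ of bounded size is covered by adding a vertex $y$ with $\mathrm{pa}(y)=M$.

A vertex $v$ *dominates* $u$ if every directed path from $u$ to $y$ contains $v$. It does so *properly* if $v\ne u$. (This is the flow-graph notion, unrelated to dominance of distributions.) The dominators of a vertex are linearly ordered. So each $u\ne y$ has a nearest proper dominator $d(u)$, and the map $d$ defines the *dominator tree*, rooted at $y$.

**Definition 2.** The *split graph* $B$ has three nodes $T_v,A_v,X_v$ for each $v\in V$, standing for its table, its activity and its value. Its edges are $T_vA_v$, $A_vX_v$, and $X_uT_v$ for $u\in\mathrm{pa}(v)$.

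On the same nodes, let $D$ be the tree with root $A_y$ in which $T_v$ and $X_v$ are leaves directly below $A_v$, and $A_v$ is directly below $A_{d(v)}$. The *chain width* $w$ is the least number such that $B$ has a tree decomposition in which no bag contains more than $w$ nodes that are pairwise incomparable in $D$.

We write $D(\nu)$ for the set consisting of a node $\nu$ and all nodes below it. A *chain* is a path in $D$ from a node to the root. For a set $S$ of nodes, $\mathrm{up}(S)$ is the union of their chains. The open and closed neighbourhoods of a set $C$ in a graph are $N(C)$ and $N[C]$. Two sets *touch* if they intersect or are joined by an edge.

## 3. BASIC PROPERTIES

**Lemma 1.**

(a) The proper dominators of $u\ne y$ are exactly the common dominators of its children.

(b) Each $u\ne y$ has children $c_1(u),c_2(u)$, possibly equal, all of whose common dominators properly dominate $u$.

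(c) Each set $D(\nu)$ is connected in $B$.

*Proof.* A path from $u$ to $y$ is an arc to a child followed by a path from that child. This gives (a). Hence $d(u)$ is the nearest common ancestor of the children of $u$ in the dominator tree. If $d(u)$ is itself a child of $u$, take it for both $c_1(u)$ and $c_2(u)$. Otherwise take two children in different branches below $d(u)$. This gives (b). By (a), a vertex dominated by $v$ has a directed path to $v$ through vertices dominated by $v$, which gives (c). □

**Lemma 2.** Each entry of $\pi^{\downarrow\{y\}}$ is a polynomial of degree at most $n$ in the table entries. With an oracle for $\mathrm{MARG}_q(G)$, it can be evaluated in polynomial time at any rational tables whose rows sum to one, even if some entries are negative.

*Proof.* The polynomial is a sum of products containing one entry of each table. Restrict it to the line through the uniform tables and the given ones. Query $n+1$ points close to the uniform tables and interpolate. □

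Interpolation also extracts the coefficient of any power of a parameter on which the tables depend polynomially with polynomially bounded degree. We nest this operation only a bounded number of times.

For binary variables write $f_v(x_{\mathrm{pa}(v)})$ for the table entry belonging to $x_v=1$, and put
$$\varphi(0,x)=1-x,\qquad \varphi(1,x)=2x-1.$$
Throughout, $0^0=1$.

**Lemma 3.** For binary variables and arbitrary rational functions $f_v$ on $\{0,1\}^{\mathrm{pa}(v)}$,
$$\pi^{\downarrow\{y\}}(1)=\sum_{a\in\{0,1\}^V}\ \sum_{x\in\{0,1\}^V}x_y\prod_{v\in V}\varphi(a_v,x_v)\,f_v(x_{\mathrm{pa}(v)})^{a_v}.\tag{1}$$
The sum does not change if it is restricted by the conditions
$$a_v\le a_{d(v)}\qquad(v\ne y).\tag{2}$$

*Proof.* The table entry for $x_v$ equals $\varphi(0,x_v)+\varphi(1,x_v)f_v$. Multiplying out gives (1).

Fix $a$, and call $v$ *active* if $a_v=1$. Suppose that an active $v\ne y$ has no active child. Then $x_v$ occurs only in the factor $2x_v-1$, so the inner sum is zero. Hence, if the inner sum is not zero, every active vertex has a path of active vertices to $y$. This path contains all its dominators, so (2) holds. □

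**Remark.** The proof applies the rule for removing irrelevant distributions [2, Lemma 1] separately to each term of a signed expansion.

## 4. MARGINALIZATION PROCEDURE

Under (2), the activities along a chain have at most $n+1$ patterns, however long the chain is. We therefore need a decomposition whose bags consist of few chains. The construction follows the scheme of Robertson and Seymour [14].

**Lemma 4.** In time $n^{O(w)}$ one can find a tree decomposition of $B$ with at most $3n$ bags, each a union of at most $3w+3$ chains.

*Proof.* Replacing every bag $S$ of a tree decomposition by $\mathrm{up}(S)$ gives a tree decomposition. Indeed, the new bags containing $\nu$ come from the old bags meeting the connected set $D(\nu)$.

The lowest elements of a bag are incomparable, so $B$ has a decomposition whose bags are unions of at most $w$ chains. Every tree decomposition has a bag that separates a prescribed set into parts of at most half its size. So for each set $S$ there is a set $S'$ of at most $w$ nodes such that each component of $B-\mathrm{up}(S')$ contains at most $|S|/2$ elements of $S$. Exhaustive search finds $S'$. Since $w$ is not known, we try the values $1,2,\dots$ until the following construction succeeds.

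We process pairs $(C,S)$ in which $C$ is connected, $N(C)\subseteq\mathrm{up}(S)$ and $|S|\le2w+2$. The first pair consists of all nodes and the empty set. Choose $S'$ as above and any $\nu\in C$, and form the bag
$$N(C)\cup\bigl(C\cap\mathrm{up}(S')\bigr)\cup\{\nu\}.$$
It is covered by $3w+3$ chains.

Let $C'$ be a component of what remains of $C$, and let $C''$ be the component of $B-\mathrm{up}(S')$ containing it. A node $\nu'\in N(C')$ outside $\mathrm{up}(S')\cup\{\nu\}$ lies in $N(C)\cap C''$. Thus $D(\nu')$ contains an element of $S$. The set $D(\nu')$ is connected and avoids $\mathrm{up}(S')$, so this element belongs to $C''$. We may therefore continue with the pair
$$\bigl(C',\ S'\cup\{\nu\}\cup(S\cap C'')\bigr),$$
whose second member has at most $2w+2$ elements.

The set $N(C')$ lies in the current bag, so attaching the recursive results to this bag gives a tree decomposition. Each call uses up a node. Finally apply $\mathrm{up}$ to every bag. □

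**Theorem 1.** For a structure of dimension $r$ and chain width $w$, an instance of $\mathrm{MARG}_2(G)$ of length $L$ can be solved in time $(2^rn)^{O(w)}L^{O(1)}$. In particular, the time is polynomial for bounded $w$.

*Proof.* Give $X_v$ the state $x_v$, give $A_v$ the state $a_v$, and give $T_v$ a state in $\{0,1\}^{\mathrm{pa}(v)}$. Put factors on the edges of $B$ as follows:

- on $X_uT_v$, the indicator that the $u$-coordinate of the state of $T_v$ equals $x_u$;
- on $T_vA_v$, the value $f_v^{a_v}$ at the state of $T_v$;
- on $A_vX_v$, the value $\varphi(a_v,x_v)$.

Add the factor $x_y$ and the indicators of (2). By Lemma 3, the sum of the product of these factors is $\pi^{\downarrow\{y\}}(1)$.

Use the decomposition from Lemma 4. Every bag containing $A_v$, $v\neq y$, also contains $A_{d(v)}$, so each factor fits into a bag. Run the usual sum-product computation, listing in each bag only the assignments that satisfy (2). A chain has at most $n+1$ activity patterns and contains at most one leaf of $D$. Hence a bag has at most $((n+1)2^r)^{3w+3}$ listed assignments. The product of all input denominators is a common denominator for the computation, so all numbers have polynomial length. □

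## 5. LOWER BOUND FOR BINARY VARIABLES

A vertex cannot be active while all its children are inactive. This imposes constraints that a simulation cannot switch off, and we record them as extra edges. Let $B^+$ be $B$ together with the edges $T_{c_1(u)}T_{c_2(u)}$ for all $u\ne y$ with $c_1(u)\ne c_2(u)$. A set of nodes is a *down-set* if it contains $D(\nu)$ whenever it contains $\nu$.

**Definition 3.** Let $F$ be a cubic graph, and let $F^*$ arise by replacing each of its edges with a path of length 20. A *layout* of $F$ is a family of nonempty down-sets $R_h$, $h\in V(F^*)$, each connected in $B^+$, such that $R_h$ and $R_{h'}$ touch in $B^+$ exactly when $h$ and $h'$ are equal or adjacent.

An *induced minor model* of a graph $H$ consists of disjoint connected sets indexed by $V(H)$, two of which touch exactly when their indices are adjacent. Write $\|H\|=|V(H)|+|E(H)|$. Korhonen and Lokshtanov [11] give a randomized polynomial-time algorithm which, for graphs $\Lambda$ and $H$, returns either an induced minor model of $H$ in $\Lambda$ or a balanced separator of $\Lambda$ of size $O(\log|V(\Lambda)|\sqrt{\|H\|\,|E(\Lambda)|})$.

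Applied recursively to the components, their algorithm has logarithmic recursion depth. It therefore finds a model unless
$$\mathrm{tw}(\Lambda)=O\Bigl(\log^2|V(\Lambda)|\,\sqrt{\|H\|\,|E(\Lambda)|}\Bigr).\tag{3}$$

Let $e$ denote the number of vertices plus the number of arcs of $G$, so that $e\le rn$.

**Lemma 5.** There is a constant $c>0$ such that a layout of any cubic graph with at most $cw^2/(e\log^6n)$ vertices can be found in randomized polynomial time.

*Proof.* Partition $D$ into heavy paths [17]. These are downward paths such that each chain meets $O(\log n)$ of them. Let the vertices of $\Lambda$ be the top nodes of these paths. Join $\nu$ and $\nu'$ when $D(\nu)$ and $D(\nu')$ touch in $B^+$. Each node lies in $O(\log n)$ of these sets, so $|E(\Lambda)|=O(e\log^2n)$.

In a tree decomposition of $\Lambda$, replace each top node by its heavy path. This gives a tree decomposition of $B$, and so $w\le\mathrm{tw}(\Lambda)+1$. For small $c$, this excludes (3) with $H=F^*$, and we obtain an induced minor model of $F^*$ in $\Lambda$. Let $R_h$ be the union of the sets $D(\nu)$ over all $\nu$ in the set indexed by $h$. By Lemma 1(c), this is a layout. □

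Fix a layout and put $R=\bigcup_hR_h$. Then $A_y\notin R$, since otherwise some $R_h$ would touch all the others. Call $v\in V$ a *block* if $A_v$ is a maximal (highest) node of $R$, and a *switch* if $T_v$ is one. Blocks and switches are called *spins*, and we identify them with these maximal nodes.

Let $V'$ consist of the vertices that are not properly dominated by a block. Let $[v]$ be the block dominating $v$ if there is one, and $v$ otherwise. For $u\in V'\setminus\{y\}$ define
$$\mathrm{Out}(u)=\begin{cases}\{[v]:v\text{ is a child of }u\}&\text{if }X_u\in R,\\ \{[c_1(u)],[c_2(u)]\}&\text{otherwise.}\end{cases}$$
By Lemma 1(b),
$$\mathrm{Out}(u)\text{ is nonempty and does not consist of a single block.}\tag{4}$$

Each spin $v$ gets a variable $\sigma_v\in\{0,1\}$ and a weight $\lambda_v$. For the other $v\in V'$ put $\sigma_v=1$. For $v\in\mathrm{Out}(u)$ introduce a parameter $\gamma_{uv}(1)=\alpha_{uv}$. If $v$ is a switch, introduce a second parameter $\gamma_{uv}(0)=\beta_{uv}$. If $v$ is a block, put $\gamma_{uv}(0)=1$. Define
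$$g_u(\sigma)=\begin{cases}1&\text{if $u$ is a block and }\sigma_u=0,\\ \prod_{v\in\mathrm{Out}(u)}\gamma_{uv}(\sigma_v)-1&\text{otherwise.}\end{cases}$$

**Lemma 6.** With an oracle for $\mathrm{MARG}_2(G)$, the polynomial
$$\Phi=\sum_\sigma\ \prod_{v\text{ a spin}}\lambda_v^{\sigma_v}\prod_{u\in V'\setminus\{y\}}g_u(\sigma)$$
can be evaluated in polynomial time at any rational values of its parameters.

*Proof.* By Lemma 2 we may choose the values of the functions $f_v$ freely.

Consider a block $b$. Each vertex properly dominated by $b$ chooses one of its children. Each $u$ with $b\in\mathrm{Out}(u)$ chooses one of its children dominated by $b$. For $v$ dominated by $b$, let $f_v$ be the product of the following factors:

- $x_{v'}$ for each vertex $v'$ of the first kind that chose $v$;
- $\alpha_{ub}^{x_u}$ for each vertex $u$ of the second kind that chose $v$;
- $\lambda_b$, if $v=b$.

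Each properly dominated variable occurs, linearly, in just one of these functions. Summing it out substitutes its own function there. Doing this in topological order leaves an acyclic network on $V'$ with
$$f_b=\lambda_b\prod_u\alpha_{ub}^{x_u}.$$
Here and below, the product in $f_v$ runs over all $u$ with $v\in\mathrm{Out}(u)$.

Take a further parameter $\omega$. For a switch $v$, and for a vertex $v\in V'$ that is not a spin, put respectively
$$f_v=\omega\Bigl(\prod_u\beta_{uv}^{x_u}+\lambda_v\prod_u\alpha_{uv}^{x_u}\Bigr),\qquad f_v=\omega\prod_u\alpha_{uv}^{x_u}.$$

Apply (1) to the network on $V'$. Extract the coefficient of $\omega^k$, where $k$ is the number of vertices of $V'$ that are not blocks. This keeps exactly the terms in which all these vertices are active. Let $\sigma_v=a_v$ for a block, and let $\sigma_v$ select the summand of $f_v$ for a switch. The sum over $x$ now factorizes. The variable $x_y$ contributes $1$, and every other $x_u$ contributes $g_u(\sigma)$. □

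Let $Q_u$ consist of the spins in $\mathrm{Out}(u)$ and, if $X_u\in R$, the maximal node of $R$ equal to or above $X_u$. The factor $g_u$ depends only on spins in $Q_u$. Let $\Sigma$ be the graph on the maximal nodes of $R$ obtained by making every $Q_u$ complete.

**Lemma 7.** In polynomial time one can find an induced subgraph $\Theta$ of $\Sigma$, consisting of spins, of the following form. Each vertex of $F$ is represented by a *centre*, which is a single vertex or a triangle. Each edge of $F$ is represented by a path with at least three interior vertices joining the two centres. The three paths at a triangle end in its three different vertices.

*Proof.* Let $\Gamma$ be the graph on the maximal nodes of $R$ in which $\nu,\nu'$ are adjacent when $D(\nu),D(\nu')$ touch in $B^+$. An edge of $B^+$ between two such sets has the form $X_uT_v$ or $T_{c_1(u)}T_{c_2(u)}$. In both cases $u\in V'$ by Lemma 1(a), and both maximal nodes belong to $Q_u$. Thus $\Gamma\subseteq\Sigma$. Conversely, two members of $Q_u$ are at distance at most two in $\Gamma$.

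Let $C_h$ consist of the maximal nodes $\nu$ for which $D(\nu)$ meets $R_h$. The union of the sets $C_h$ over any connected subgraph of $F^*$ is connected in $\Sigma$.

For each maximal $\nu$ choose an index $\iota(\nu)$ with $D(\nu)\subseteq R_{\iota(\nu)}$. If $\nu\in C_h$, then $\iota(\nu)$ is within distance one of $h$. Along an edge of $\Sigma$, the index $\iota$ moves by distance at most two. So $C_h$ and $C_{h'}$ do not touch in $\Sigma$ when the distance between $h$ and $h'$ exceeds four.

For a vertex $i$ of $F$, let $U_i$ be the union of the $C_h$ with $h$ within distance three of $i$. For an edge $ij$, let $U_{ij}$ be the union of the $C_h$ with $h$ on the corresponding path and at distance at least three from both ends. These sets are connected. The only pairs among them that touch have the form $U_i,U_{ij}$, and these pairs intersect.

Inside $U_{ij}$ take a shortest path from $N[U_i]$ to $N[U_j]$. It is induced and avoids $U_i\cup U_j$, and only its end vertices have neighbours in these two sets. Its length is at least $(20-12)/2=4$.

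Add to $U_i$ the first two vertices of each of its three paths. The three second vertices have degree one in the resulting graph. Take a minimal connected induced subgraph containing them. All its other vertices are cut vertices, so its tree of biconnected components and cut vertices has exactly three leaves. The subgraph is therefore a subdivided three-edge star, or a triangle with a path attached at each vertex.

These subgraphs and the chosen paths form $\Theta$. Every vertex of $\Theta$ has two nonadjacent neighbours. A maximal node $X_u$ lies only in the complete set $Q_u$, so it cannot occur in $\Theta$. □

For rational edge weights $z$, let $\mu(F,z)=\sum_M\prod_{ij\in M}z_{ij}$, where $M$ runs over all matchings of $F$.

**Lemma 8.** Given a layout of $F$ and an oracle for $\mathrm{MARG}_2(G)$, one can compute $\mu(F,z)$ in randomized polynomial time.

*Proof.* Give all spins outside $\Theta$ a common weight, and extract the coefficient of its highest possible power in $\Phi$. This fixes these spins to $1$. Call the remaining spins *free*. The free spins of each $Q_u$ form a complete subgraph of $\Theta$, and different factors $g_u$ have disjoint sets of parameters. Put
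$$P_c=\begin{pmatrix}1&1\\1&c\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$

*Step 1: factors with at most two free spins.* Suppose that exactly one $v\in\mathrm{Out}(u)$ is free. We can make the product in $g_u$ equal to $2$ for $\sigma_v=0$ and to $1+c$ for $\sigma_v=1$, as follows.

- If $v$ is a switch, take $\beta_{uv}=2$ and $\alpha_{uv}=1+c$.
- If $v$ is a block, (4) provides another $v'\in\mathrm{Out}(u)$. Take $\alpha_{uv'}=2$ and $\alpha_{uv}=(1+c)/2$.

All parameters not mentioned are set to $1$. For $c=1$ we get $g_u\equiv1$. If $u$ is a free block, we get the matrix $P_c$ in $(\sigma_u,\sigma_v)$, for any $c$.

If no member of $\mathrm{Out}(u)$ is free, we make the product $2$, and again $g_u\equiv1$. If two members are free, we set their parameters $\alpha$ to $0$ and obtain the matrix $-J$.

Thus factors with at most one free spin can be made equal to $1$. The pointwise product of the factors sharing the same two free spins can be made either $\pm J$ or, if the last case does not occur among them, $P_c$ with any prescribed $c$. In particular it can be made invertible.

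*Step 2: centres.* To each centre $i$ we attach a $2\times2\times2$ array $S_i$, viewed as a trilinear form. For a single vertex it is the indicator that the three indices are equal. For a triangle it is the product of the factors having at least two free spins in the triangle.

If one spin of a triangle is fixed to $1$, Step 1 shows that the remaining matrix is invertible for some values of the parameters. Its determinant is therefore a nonzero polynomial of polynomially bounded degree. Random integers of polynomial length make all these determinants nonzero with high probability, and we fix such a choice.

For every centre there are now vectors $\zeta_0,\zeta_1$ such that $Y=S_i(\cdot,\cdot,\zeta_0)$ is invertible and $Y'=S_i(\cdot,\cdot,\zeta_1)$ is not a multiple of $Y$. For a single vertex take $(1,1)$ and $(1,0)$. For a triangle take the slices $\sigma_3=1$ and $\sigma_3=0$. If the second were a multiple of the first, the slice $\sigma_2=1$ would be singular.

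As $Y'Y^{-1}$ is not a scalar matrix, there is a vector $\xi_0$ for which $\xi_0^\top Y$ and $\xi_0^\top Y'$ are linearly independent. Solve successively
$$\xi_0^\top Y\eta_0=0,\quad \xi_0^\top Y'\eta_0=1;\qquad \xi_0^\top Y\eta_1=1;\qquad \xi_1^\top Y\eta_0=1.$$
This gives two rational vectors for each of the three arguments, with
$$S_i(\xi_0,\eta_0,\zeta_0)=0,\qquad S_i(\xi_1,\eta_0,\zeta_0)=S_i(\xi_0,\eta_1,\zeta_0)=S_i(\xi_0,\eta_0,\zeta_1)=1.\tag{5}$$

*Step 3: paths.* Summing over the interior spins of the path for $ij$ gives a matrix $M_{ij}$. It is the product of the edge matrices and the matrices $\mathrm{diag}(1,\lambda_v)$.

Take three consecutive interior spins. Either one of the two edges between them can carry any $P_c$, or both carry $\pm J$. In the latter case
$$J\,\mathrm{diag}(1,\lambda)\,J=\lambda P_{1+1/\lambda}.$$
In both cases we obtain $P_c$ for any $c\ne1$, up to a known nonzero scalar. With the two adjacent weights we obtain
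$$\mathrm{diag}(1,\lambda')\,P_c\,\mathrm{diag}(1,\lambda'')=\begin{pmatrix}1&\lambda''\\ \lambda'&c\lambda'\lambda''\end{pmatrix}.$$
Up to a known scalar, this is an arbitrary invertible matrix $W$ with nonzero entries. Fix the rest of the path so that $M_{ij}=UWU'$ with $U,U'$ invertible. Give the spins in the centres weight $1$.

We can now evaluate the contraction $Z$ of the arrays $S_i$ with the matrices $M_{ij}$, provided that every $W$ is invertible and has nonzero entries. For arbitrary $W$, the matrix $W+\tau P_2$ has these properties for all but at most six values of $\tau$. By interpolation we can therefore evaluate $Z$ at arbitrary rational matrices $M_{ij}$.

*Step 4: matchings.* Let $\rho_0,\rho_1$ and $\rho_0',\rho_1'$ be the vectors from (5) at the two ends of the edge $ij$. Put
$$M_{ij}=\bigl(\rho_0+\tfrac\tau3\rho_1\bigr)\bigl(\rho_0'+\tfrac\tau3\rho_1'\bigr)^\top+z_{ij}\,(\tau\rho_1)(\tau\rho_1')^\top.$$
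Expand $Z$ according to the set $M$ of edges at which the second summand is taken. By (5), a vertex incident with at most one edge of $M$ contributes $\tau+O(\tau^2)$. Any other vertex contributes $O(\tau^2)$. Hence the coefficient of $\tau^{|V(F)|}$ in $Z$ is $\mu(F,z)$. □

**Theorem 2.** There are a constant $c>0$ and a randomized polynomial-time algorithm with the following property. Given a structure $G$, an oracle for $\mathrm{MARG}_2(G)$, and an edge-weighted graph $F$ of maximum degree at most three with at most $cw^2/(e\log^6n)$ vertices, it computes $\mu(F,z)$.

*Proof.* Make $F$ cubic by attaching copies of $K_4$ with one edge subdivided, each by an edge to its vertex of degree two. Give all new edges weight zero. This increases the size by a constant factor and preserves $\mu$, as well as planarity. Now apply Lemmas 5 and 8. □

**Remark.** Counting the satisfying assignments of a 3-CNF formula with $m$ clauses reduces in polynomial time to a permanent with $O(m)$ nonzero entries, each equal to $\pm1$ [6]. This permanent is a weighted sum over the perfect matchings of a graph with $O(m)$ edges. The sum is preserved when a vertex is replaced by a path of length two whose ends share out its edges, so we may assume maximum degree three. It is then a coefficient of $\mu(F,\tau z)$. Theorem 2 thus counts the satisfying assignments of formulas with $\Omega(w^2/(e\log^6n))$ clauses.

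## 6. CLASSIFICATION OF STRUCTURES

A third value can report a failure to the target while the other two carry information. This removes the effect of Lemma 3.

**Theorem 3.** Let $q\ge3$. Given a minor model of a graph $F$ in the moral graph of $G$ and an oracle for $\mathrm{MARG}_q(G)$, one can compute in polynomial time the number of independent sets of $F$ of each size.

*Proof.* Call two of the values $0$ and $1$, and fix a third value $*$. For each $v$ let $\psi_v$ be any rational-valued function of binary $x_v,x_{\mathrm{pa}(v)}$. If all parents of $v$ have binary values, give $0$ and $1$ the weights prescribed by $\psi_v$, and give $*$ the weight that makes the row sum to one. Otherwise give $*$ weight one. All remaining weights are zero.

Every vertex has a path to $y$. So a configuration with nonzero weight and binary $x_y$ is binary everywhere. By Lemma 2 we can therefore compute $\sum_{x\in\{0,1\}^V}\prod_v\psi_v$.

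Any function on a vertex or an edge of the moral graph can be included in some $\psi_v$. Impose equality along a spanning tree of each set of the minor model. For each edge of $F$, forbid the pair $(1,1)$ on one corresponding edge. Fix unused variables to $0$, and put the weight $\tau^{x_v}$ on one vertex of each set. The resulting sum is the generating polynomial of the independent sets of $F$. □

We use the following non-uniform form of the exponential time hypothesis.

**(H)** There is $\delta>0$ such that, for all sufficiently large $m$, every Boolean circuit deciding the satisfiability of 3-CNF formulas with at most $m$ clauses has size at least $2^{\delta m}$.

We say that $\mathrm{MARG}_q$ is solvable on a class of structures *in time* $T(n)$ if one algorithm solves all its instances on this class in $T(n)L^{O(1)}$ steps. We call a function *truly sublinear* if it is $O(n^{1-\varepsilon})$ for some $\varepsilon>0$. A running time is *truly subexponential* if its logarithm is truly sublinear.

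**Theorem 4.** Assume (H), and let $\mathcal C$ be a class of structures of bounded dimension.

(a) $\mathrm{MARG}_2$ is solvable on $\mathcal C$ in truly subexponential time if and only if the chain width is truly sublinear on $\mathcal C$.

(b) For $q\ge3$, $\mathrm{MARG}_q$ is solvable on $\mathcal C$ in truly subexponential time if and only if the treewidth is truly sublinear on $\mathcal C$. It is solvable in time $2^{(\log n)^{O(1)}}$ if and only if $t=(\log n)^{O(1)}$ on $\mathcal C$.

(c) Suppose that, for some constant $s$, every vertex other than $y$ dominates at most $s$ vertices. Then both assertions of (b) also hold for $q=2$.

*Proof.* The algorithms are given by Theorem 1 and by the junction tree method. The latter takes time $q^{O(t)}$, including the construction of a decomposition [14].

For the converses, suppose that time $T(n)$ suffices. Fix $G\in\mathcal C$, and suppose that formulas with $m$ clauses reduce to $\mathrm{MARG}_q(G)$ in randomized polynomial time, possibly with advice of polynomial length depending on $G$. Build $G$ and the advice into a circuit, reduce the error by repetition, and fix the random bits. The circuit has size $(nT(n))^{O(1)}$. By (H),
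$$m=O(\log n+\log T(n)).\tag{6}$$

(a) By Theorem 2 and the remark following it, (6) holds with $m=\Omega(w^2/(n\log^6n))$. If $\log T$ is truly sublinear, so is $w$.

(b) The standard reduction turns a formula with $m$ clauses into an instance of maximum independent set with $O(m)$ vertices and edges. The moral graph has $O(n)$ edges. By (3) and Theorem 3, (6) holds with $m=\Omega(t^2/(n\log^4n))$. This proves the first assertion.

For the second, every graph of treewidth $t$ has a grid minor of side $t^{\Omega(1)}$ [5], and we take its model as advice. A planar graph has an efficiently constructible minor model in a grid of polynomial size, and maximum independent set is NP-hard on planar graphs. So (6) holds with $m=t^{\Omega(1)}$.

(c) In a tree decomposition of $B$, replace $X_v$ by $v$, and replace $T_v$ and $A_v$ by $\{v\}\cup\mathrm{pa}(v)$. This shows that $t+1\le r(\mathrm{tw}(B)+1)$. Chains now have at most $s+2$ nodes, so $t=O(w)$, and the first assertion follows from (a).

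For the second, [5] gives a subgraph of $B$ with maximum degree three and treewidth $t^{\Omega(1)}$. Keep only the arcs of $G$ used by this subgraph and the arcs from each $u$ to $c_1(u)$ and $c_2(u)$. By Lemma 1 and induction in reverse topological order, the dominator tree does not change. Instances on the new structure are also instances on $G$, and the new graph $B^+$ has bounded degree.

From this graph delete $A_y$, and contract $D(\nu)$ for each node $\nu$ directly below $A_y$. The contracted sets have at most $3s$ nodes, so the result has bounded degree and treewidth $t^{\Omega(1)}$. Korhonen [10] proved that, for bounded degree, treewidth at least a sufficiently large constant times $k^{10}$ forces a $k\times k$ grid as an induced minor. We take such a model, with $k=t^{\Omega(1)}$, as advice.

A minor model in a grid yields an induced minor model in a grid of twice the side. We therefore obtain layouts of all planar cubic graphs with $t^{\Omega(1)}$ vertices. Counting matchings in planar graphs of maximum degree three is #P-hard [18], and such graphs can be made cubic as in the proof of Theorem 2. By Lemma 8, (6) holds with $m=t^{\Omega(1)}$. □

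## 7. EXAMPLES

**Example 1.** Let $F$ be a cubic expander on $k$ vertices. Take a directed path $y_1\to\dots\to y_{3k}=y$, and assign three consecutive vertices of the path to the three edge ends at each vertex of $F$. For each edge of $F$ add a parentless variable whose children are the two vertices assigned to its ends.

This structure has dimension three and $n=9k/2$. Its moral graph has $F$ as a minor, so $t=\Omega(n)$. Variable elimination in any order thus builds a table of dimension $\Omega(n)$. On the other hand, the nodes $A_{y_j}$ form one chain, and removing them from $B$ leaves a forest. Hence $w\le3$.

The resulting computation can be written down directly. For binary variables $f_{y_j}=b_j+c_jx_{y_{j-1}}$, where $b_j$ and $c_j$ are functions of the parentless parent of $y_j$, and $c_1=0$. Therefore
$$\pi^{\downarrow\{y\}}(1)=\sum_{j}\mathbb E\Bigl[b_j\prod_{l>j}c_l\Bigr],\tag{7}$$
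and each expectation factorizes over the independent parentless variables. With three values, the same structures admit no truly subexponential algorithm under (H), by Theorem 4(b).

**Example 2.** Take parentless binary variables $z_{ij}$ for $1\le i\le k$ and $1\le j<k$. For $1\le i,j\le k$, let the binary variable $s_{ij}$ have as parents those of $s_{i-1,j}$, $z_{i,j-1}$, $z_{ij}$ that exist. Add a path of binary variables $y_1\to\dots\to y_k=y$ and the arcs $s_{kj}\to y_j$. Then $n=2k^2$ and $r\le4$.

Let row $i$ of $B$ consist of the nodes $T_{s_{ij}}$ and $X_{z_{ij}}$ for all $j$. Let column $j$ consist of all nodes belonging to $s_{1j},\dots,s_{kj}$. The unions of one row and one column are connected and pairwise intersecting, so in any tree decomposition some bag meets them all. A chain meets at most one row and at most one column. Hence $w\ge k=\sqrt{n/2}$.

Nevertheless the marginal can be computed in polynomial time. For $I\subseteq\{1,\dots,k\}$ put $m_i(I)=\mathbb E\prod_{j\in I}s_{ij}$. Nonadjacent columns have no common ancestors, so $m_i(I)$ is the product of its values on the maximal intervals of $I$. Write $f_{s_{ij}}=b_{ij}+c_{ij}s_{i-1,j}$, where the coefficients depend on $z_{i,j-1}$ and $z_{ij}$, and $c_{1j}=0$. With $m_0\equiv1$,
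$$m_i(I)=\sum_{I'\subseteq I}m_{i-1}(I')\ \mathbb E\Bigl[\prod_{j\in I'}c_{ij}\prod_{j\in I\setminus I'}b_{ij}\Bigr].$$
For an interval $I$, this sum is evaluated by a scan from left to right. The scan remembers only the current value of $z_{ij}$ and the start of the current interval of $I'$. This gives all interval values, one row after another. Finally, formula (7) applies to the path $y_1,\dots,y_k$. Its coefficients are affine functions of the $s_{kj}$, so the same scan evaluates it.

## 8. CONCLUSION

The cost of exact marginalization depends on the number of values in a way that treewidth does not show. With binary variables, a whole chain of dominators behaves like one variable with at most $n+1$ values. This gives a polynomial procedure for some structures on which elimination is exponential. Under (H), for structures of bounded dimension, chain width characterizes truly subexponential time for two values, and treewidth does so for three or more.

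Theorem 2 simulates satisfiability instances of size $n^{\Omega(1)}$ in every structure of bounded dimension with $w\ge n^{1/2+\varepsilon}$. Under (H), Example 2 shows that the exponent $1/2$ cannot be lowered. It also shows that bounded chain width is not necessary for polynomial time. A description of all polynomial classes of binary structures remains open.

## REFERENCES

[1] A. Amarilli and M. Monet: Weighted counting of matchings in unbounded-treewidth graph families. In: Proc. MFCS 2022.

[2] V. Bína and R. Jiroušek: Marginalization in multidimensional compositional models. Kybernetika *42* (2006), 405–422.

[3] N. H. Bshouty, C. Tamon, and D. K. Wilson: On learning width two branching programs. Inform. Process. Lett. *65* (1998), 217–222.

[4] V. Chandrasekaran, N. Srebro, and P. Harsha: Complexity of inference in graphical models. In: Proc. UAI 2008, pp. 70–78.

[5] C. Chekuri and J. Chuzhoy: Polynomial bounds for the grid-minor theorem. J. ACM *63* (2016), Article 40.

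[6] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén: Exponential time complexity of the permanent and the Tutte polynomial. ACM Trans. Algorithms *10* (2014), Article 21.

[7] F. J. Díez and S. F. Galán: Efficient computation for the noisy MAX. Internat. J. Intelligent Systems *18* (2003), 165–177.

[8] G. Gottlob, N. Leone, and F. Scarcello: Hypertree decompositions and tractable queries. J. Comput. System Sci. *64* (2002), 579–627.

[9] P. Heng, Y. Sun, and J. Guo: Structural dimension reduction in Bayesian networks. arXiv:2601.08236, 2026.

[10] T. Korhonen: Grid induced minor theorem in graphs of small degree. J. Combin. Theory Ser. B *160* (2023), 206–214.

[11] T. Korhonen and D. Lokshtanov: Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. In: Proc. SODA 2024.

[12] J. Kwisthout, H. L. Bodlaender, and L. C. van der Gaag: The necessity of bounded treewidth for efficient inference in Bayesian networks. In: Proc. ECAI 2010, pp. 237–242.

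[13] F. M. Malvestuto: Marginalization in models generated by compositional expressions. Kybernetika *51* (2015), 541–570.

[14] N. Robertson and P. D. Seymour: Graph minors XIII. The disjoint paths problem. J. Combin. Theory Ser. B *63* (1995), 65–110.

[15] P. Savický and J. Vomlel: Exploiting tensor rank-one decomposition in probabilistic inference. Kybernetika *43* (2007), 747–764.

[16] R. D. Shachter: Probabilistic inference and influence diagrams. Oper. Res. *36* (1988), 589–604.

[17] D. D. Sleator and R. E. Tarjan: A data structure for dynamic trees. J. Comput. System Sci. *26* (1983), 362–391.

[18] M. Xia, P. Zhang, and W. Zhao: Computational complexity of counting problems on 3-regular planar graphs. Theoret. Comput. Sci. *384* (2007), 111–125.

[19] N. Yolov: Minor-matching hypertree width. In: Proc. SODA 2018, pp. 219–233.
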